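# Extension Complexity Determines the Size of Stable Reformulations of Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

Smoothing Newton methods treat the generalized nonlinear complementarity problem over a polyhedral cone by introducing multipliers and applying an NCP-function to $s$ scalar pairs. We determine how small $s$ can be. We admit every square system in which the pairs are coupled to the two mappings by affine equations that depend only on the cone. Such a system is called stable if its Newton matrices are nonsingular for positive definite problems and its scaled Newton steps are uniformly bounded for one test problem. The coupling need not be monotone. We prove that the least $s$ among stable reformulations equals the extension complexity of the cone. If the multipliers are also unique, then $s$ is at least the number of facets of the cone and of its dual. In particular, stable reformulations over the perfect matching cone have exponential size. Without the boundedness assumption, polynomial size is possible for this cone.

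## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, let $\mathcal K\subseteq R^n$ be a polyhedral cone, and put $\mathcal K^\circ=\{b\mid a^\top b\ge0\text{ for all }a\in\mathcal K\}$. The generalized nonlinear complementarity problem (GNCP) asks for a point $x$ such that $(F(x),G(x))$ belongs to

$$\Gamma(\mathcal K)=\{(a,b)\mid a\in\mathcal K,\ b\in\mathcal K^\circ,\ a^\top b=0\}.\tag{1.1}$$

Suppose that $\mathcal K=\{a\mid Aa\ge0,\ Ba=0\}$, where $A$ has $s$ rows. For any NCP-function $\phi$, the problem is equivalent to

$$\phi([AF(x)]_i,\lambda_i)=0\quad(i=1,\dots,s),\qquad BF(x)=0,\qquad G(x)=A^\top\lambda+B^\top\mu.\tag{1.2}$$

In [1], Andreani et al. used these multipliers to obtain a bound-constrained minimization problem. Wang et al. [2] and Zhang et al. [3] applied a Levenberg-Marquardt method and a smoothing Newton method to (1.2). Li and Che [4] smoothed the penalized Fischer-Burmeister function and derived nonsingularity of the Newton matrix from a positive definiteness assumption. Their concern was the cost of the Newton system.

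All these methods carry one complementary pair for each inequality defining $\mathcal K$. It is natural to ask whether a different reformulation can keep well-behaved Newton systems with far fewer pairs. One way to save pairs is to write $\mathcal K$ as a projection of a simpler cone. The least number of inequalities needed for this is the extension complexity $\operatorname{xc}(\mathcal K)$. It was characterized by Yannakakis [5], and exponential lower bounds were proved by Fiorini et al. [6] and Rothvoss [7]. Gouveia et al. [8] extended the theory to other convex lifts. Hertrich and Loho [9] used it to bound the size of monotone and input-convex neural networks.

These results concern convex representations, and they do not apply directly to systems with complementary pairs. A pair can compute $\max\{0,t\}$ or make a binary choice, so such systems can be much more expressive than linear inequalities.

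In this paper, we consider all square reformulations with affine coupling equations. We require nonsingular Newton matrices for positive definite problems, and a uniform bound on the scaled Newton step for one test problem. The latter is a version of the bound that characterizes sufficient matrices [10–12]. Under these assumptions we prove that the least number of pairs is exactly $\operatorname{xc}(\mathcal K)$. If the multipliers are also unique, then the number of pairs is at least the number of facets of $\mathcal K$ and of $\mathcal K^\circ$. Uniqueness is forced when the BD-regularity used in [4] holds for all problems with $F(x)=x$ and $G(x)=x+q$. We also show that the result fails if only nonsingularity is assumed. We know of no earlier lower bound of this kind for complementarity reformulations.

Section 2 contains the definitions and two algebraic lemmas. Section 3 develops the consequences of the nonsingularity conditions. The main theorems are proved in Section 4, examples follow in Section 5, and Section 6 concludes.

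For an index set $\Omega$, the symbol $v_\Omega$ denotes the corresponding subvector of $v$, padded with zeros when needed. We write $Rf$ for the line spanned by $f$, and $\Delta=\operatorname{diag}(\delta)$. The phrase "for small $\delta$" means for all $\delta$ in some neighborhood of zero.

## 2. Preliminaries

*Definition 2.1.* A *reformulation of size* $s$ for $\mathcal K$ is a square system

$$\Lambda(F(x),G(x),u,v,w)=c,\qquad \phi(u_i,v_i)=0\quad(i=1,\dots,s),\tag{2.1}$$

where $u,v\in R^s$, $w\in R^t$, and $\Lambda$ is a linear map into $R^{n+s+t}$, such that

$$\Gamma(\mathcal K)=\{(a,b)\mid \Lambda(a,b,u,v,w)=c\text{ for some }w\text{ and some }u,v\ge0\text{ with }u^\top v=0\}.\tag{2.2}$$

We call $(u,v)$ a *multiplier* of $(a,b)$. The number $t$ of free variables is unrestricted.

The usual smoothing functions have positive partial derivatives in $u_i$ and $v_i$. Take $F(x)=x$ and $G(x)=Mx+q$. After a row scaling, their Newton matrices are the matrices of the systems

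$$\Lambda(\dot x,M\dot x+h,\dot u,\dot v,\dot w)=0,\qquad d_i\dot u_i+d_i^{-1}\dot v_i=y_i\quad(i=1,\dots,s),\tag{2.3}$$

where $d>0$.

*Definition 2.2.* A reformulation is *nonsingular* if (2.3) is uniquely solvable for every symmetric positive definite $M$ and every $d>0$. It is *stable* if, in addition, there is a constant $L$ such that, for $M=I$ and all $d,h,y$,

$$\|\dot x\|+\|\operatorname{diag}(d)\dot u\|\le L(\|h\|+\|y\|).\tag{2.4}$$

No bound on $L$ is assumed. To interpret (2.4), suppose that $h=0$ and that eliminating $\dot x,\dot w$ gives $\dot v=\bar M\dot u$. By [12, Theorem 1.1], the scaled step is uniformly bounded exactly when $\bar M$ is sufficient. Condition (2.4) is this bound with $\dot x$ and $h$ included.

*Definition 2.3.* The *extension complexity* $\operatorname{xc}(\mathcal K)$ is the least number of inequalities defining a polyhedral cone that has $\mathcal K$ as a linear image. Equations are not counted.

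A *path* of a square matrix $W$ is a sequence of indices $i_0,\dots,i_k$, $k\ge0$, with $W_{i_{l+1}i_l}\ne0$ for all $l$.

**Lemma 2.4.** *The function $c^\top\Delta(I-W\Delta)^{-1}h$ vanishes for small $\delta$ if and only if no path of $W$ leads from the support of $h$ to the support of $c$.*

*Proof.* The Neumann series is a sum over such paths. If one exists, take a shortest one. No other path contributes to its monomial $\delta_{i_0}\cdots\delta_{i_k}$, so this monomial has a nonzero coefficient. □

Let $\mathcal V\subseteq R^J$ be a subspace, and let $\mathcal V_\Omega$ consist of its vectors supported in $\Omega$. A *circuit* is a minimal nonempty support $C$ of a vector of $\mathcal V$. This vector $\gamma_C$ is unique up to scale. A set $\Omega$ is a *separator* if $v_\Omega\in\mathcal V$ for all $v\in\mathcal V$. The minimal nonempty separators are the *components*.

We use the following standard facts [13, 14].

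- The components partition $J$ and are the same for $\mathcal V$ and $\mathcal V^\perp$.
- Two distinct indices lie in the same component if and only if some circuit contains both.
- The circuits determine $\dim\mathcal V_\Omega$ for every $\Omega$.
- Every $v\in\mathcal V$ is a sum of circuit vectors that *conform* to $v$, meaning that their nonzero entries have the signs of the corresponding entries of $v$.

The next lemma is close to Lehman's theorem on the circuits through one element of a connected matroid (see [13]). We prove it by the Kirchhoff expansion.

**Lemma 2.5.** *Let $\mathcal V$ and $\tilde{\mathcal V}$ have the same circuits, with circuit vectors $\gamma_C$ and $\tilde\gamma_C$, and let $\Omega$ be a component. If linear functionals $\eta,\lambda$ satisfy $\eta(\gamma_C)\lambda(\tilde\gamma_C)=0$ for all circuits $C\subseteq\Omega$, then $\eta=0$ on $\mathcal V_\Omega$ or $\lambda=0$ on $\tilde{\mathcal V}_\Omega$.*

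*Proof.* We may assume that $m=\dim\mathcal V_\Omega\ge1$. Choose basis matrices of $\mathcal V_\Omega$ and $\tilde{\mathcal V}_\Omega$, with rows $n_i^\top$ and $\tilde n_i^\top$ for $i\in\Omega$. Regard $\eta,\lambda$ as vectors of $R^m$, and put $Q(d)=\sum_i d_i\tilde n_in_i^\top$.

The two matrices have the same independent sets of rows. By the Cauchy-Binet formula, $\det Q$ is a nonzero polynomial and

$$\operatorname{adj}Q=\sum_{|H|=m-1}\Big(\prod_{i\in H}d_i\Big)x_H\tilde x_H^\top,\tag{2.5}$$

where $x_H,\tilde x_H$ are the vectors of signed maximal minors of the rows in $H$. These vectors either both vanish or represent $\gamma_C$ and $\tilde\gamma_C$ for one circuit $C$. Every circuit occurs in this way.

It follows that $\eta^\top Q^{-1}\lambda\equiv0$. It also follows that $n_k^\top Q^{-1}\tilde n_i\not\equiv0$ for all $i,k\in\Omega$, because some circuit contains $i$ and $k$. Differentiating the first identity in $d_i$ gives

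$$(\eta^\top Q^{-1}\tilde n_i)(n_i^\top Q^{-1}\lambda)\equiv0.\tag{2.6}$$

Suppose that the first factor vanishes identically. Differentiating it in $d_k$ gives $\eta^\top Q^{-1}\tilde n_k\equiv0$ for every $k$, so $\eta=0$. In the other case, $\lambda=0$ by the same argument. □

## 3. Nonsingularity Conditions

We study subspaces $\mathcal L$ of elements $\zeta=(a,b,u,v)\in R^n\times R^n\times R^J\times R^J$. The pair $(u_i,v_i)$ is called

- *decreasing* if $u_iv_i\le0$;
- *strict* if $u_iv_i<0$;
- *complementary* if $u_i,v_i\ge0$ and $u_iv_i=0$.

An element is decreasing, or complementary, if all its pairs are. The difference of two complementary elements is decreasing. A *null* element is a decreasing element with $a=b=0$. We write $\zeta_\Psi$ for the vector that keeps the pairs in $\Psi$ and is zero elsewhere, including in $a$ and $b$.

The *adjoint* $\tilde{\mathcal L}$ consists of all $(\tilde a,\tilde b,\tilde u,\tilde v)$ such that

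$$\tilde a^\top b-\tilde b^\top a=\tilde u^\top v-\tilde v^\top u\qquad\text{for all }(a,b,u,v)\in\mathcal L.\tag{3.1}$$

The following definition is modeled on column and row sufficiency [10, 15].

*Definition 3.1.* The subspace $\mathcal L$ is *regular* if both $\mathcal L$ and $\tilde{\mathcal L}$ have these properties.

(R1) Every decreasing element satisfies $a^\top b\le0$.

(R2) No null element has a strict pair.

We use the Cayley coordinates

$$p=a-b,\qquad r=a+b,\qquad y=u+v,\qquad z=u-v.\tag{3.2}$$

To *fix* pair $i$ at slope $\delta_i\in[-1,1]$ is to impose $y_i=\delta_iz_i$ and then delete the coordinates $u_i,v_i$. A fixed pair is decreasing, and it is strict or zero when $|\delta_i|<1$. We say that the pair is *switched off* if $\delta_i=1$, that is, $v_i=0$. It is *centered* if $\delta_i=0$. When convenient, we represent an element of the new subspace by an element of $\mathcal L$ from which it comes.

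**Lemma 3.2.** *Regularity is preserved by each of the following operations:*

(a) *fixing a pair;*

(b) *exchanging $u_i$ with $v_i$, or $a$ with $b$;*

(c) *requiring the components of $a$ and $b$ in a given subspace of $R^n$ to be equal, and deleting these components.*

*Moreover, every regular subspace is the graph of a linear map*

$$z=Ep+Wy,\qquad r=Tp+Hy.\tag{3.3}$$

*Proof.* In (a) and (c), the imposed relation is its own annihilator under the corresponding term of (3.1). Hence these operations commute with taking adjoints. They clearly preserve (R1). In (c), a new null element has zero deleted components by (R1), so both operations also preserve (R2). An exchange acts on the adjoint as the same exchange followed by a change of both signs, which affects neither property.

By (R1) and (R2), an element with $p=0$ and $y=0$ is zero. Thus $\mathcal L$ and $\tilde{\mathcal L}$ have dimension at most $n+|J|$. Their dimensions add up to $2(n+|J|)$, and (3.3) follows. □

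**Theorem 3.3.** *For a stable reformulation, the subspace*

$$\mathcal L=\{(a,b,u,v)\mid\Lambda(a,b,u,v,w)=0\text{ for some }w\}\tag{3.4}$$

*is regular.*

*Proof.* For $d>0$, put $y_i^d=d_iu_i+v_i/d_i$ and $z_i^d=d_iu_i-v_i/d_i$. By (2.3) with $M=I$, the subspace $\mathcal L$ is the graph of a map $S_d:(p,y^d)\mapsto(r,z^d)$. By (2.4), these maps are uniformly bounded.

If an element with $y^d=0$ had $a^\top b>0$, then $b=Ma$ for some symmetric positive definite $M$, and (2.3) would be singular. Hence the block $p\mapsto r$ of $S_d$ has norm at most one.

Given a decreasing element, choose $d_i^2=-v_i/u_i$ on its strict pairs. On the other pairs, let $d_i$ tend to $0$ or $\infty$ so that $y^d\to0$. In the limit $\|r\|\le\|p\|$, which is (R1). If $p=0$, then $z^d\to0$ as well. Since $4u_iv_i=(y_i^d)^2-(z_i^d)^2$, we obtain (R2).

By (3.1), $\tilde{\mathcal L}$ is the graph of $S_d^\top$, so the same argument applies to it. □

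**Lemma 3.4.** *Let $\mathcal L$ be regular, and let $\Psi\subseteq J$ satisfy $W_{ij}=0$ for $i\in\Psi$, $j\notin\Psi$. If $\zeta\in\mathcal L$ has $(Ep)_\Psi=0$ and its pairs in $\Psi$ are decreasing, then $\zeta_\Psi$ is a null element of $\mathcal L$.*

*Proof.* In (3.3), replace $p$ and the entries of $y$ outside $\Psi$ by zero. The pairs in $\Psi$ are unchanged, and the other pairs become strict or zero. The new element is decreasing and has $a=b$. Now (R1) gives $a=b=0$, and (R2) shows that the pairs outside $\Psi$ vanish. □

**Lemma 3.5.** *Let $\mathcal L$ be regular and $f\ne0$. Suppose that, for small $\delta$, every element with $y=\Delta z$ has $b\in Rf$. Then there is a set $\Psi\subseteq J$ such that every $\zeta\in\mathcal L$ with decreasing pairs in $\Psi$ has these properties:*

(a) $a^\top b\le0$;

(b) *if $f^\top a=0$ and $b=0$, then $\zeta_\Psi$ is a null element of $\mathcal L$.*

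*Proof.* The matrix $T_\delta=T+H\Delta(I-W\Delta)^{-1}E$ has norm at most one by (R1), and the range of $T_\delta-I$ lies in $Rf$. A matrix of norm at most one has the same fixed vectors as its transpose. Hence $T_\delta p=p$ for all $p\perp f$.

Let $\Psi$ be the set of indices from which a path leads to a nonzero column of $H$. Then $W_{ij}=0$ for $i\in\Psi$, $j\notin\Psi$. Lemma 2.4 gives $(Ep)_\Psi=0$ for $p\perp f$, so (b) follows from Lemma 3.4.

Replacing $y$ by zero outside $\Psi$ changes neither $(a,b)$ nor the pairs in $\Psi$. Thus (a) follows from (R1). □

We call a regular subspace $\mathcal M$ *flat* if $v=0$ implies $b=0$. By Lemma 3.2, switching off all its pairs then gives exactly $R^n\times\{0\}$. Therefore $\mathcal M$ contains an element $(a,0,u,0)$ for every $a$, and $\tilde{\mathcal M}$ is flat too.

Let $\mathcal V$ be the set of $v$-components of $\mathcal M$. On it, $b$ is a linear function $X(v)$. The adjoint similarly gives a subspace $\tilde{\mathcal V}$ and a linear map $Y$. Put $\mathcal U=\{u\mid(0,0,u,0)\in\mathcal M\}$. From (3.1),

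$$\tilde{\mathcal V}=\mathcal U^\perp,\qquad \alpha^\top u=Y(\alpha)^\top a\quad\text{for }\alpha\in\tilde{\mathcal V},\ (a,0,u,0)\in\mathcal M.\tag{3.5}$$

**Lemma 3.6.** *Let $\mathcal M$ be flat.*

(a) *The subspaces $\mathcal V$ and $\tilde{\mathcal V}$ have the same circuits, and $\gamma_C,\tilde\gamma_C$ can be chosen with the same signs.*

(b) *For every circuit $C$, the vectors $X(\gamma_C)$ and $Y(\tilde\gamma_C)$ are linearly dependent.*

(c) *If $\Omega$ is a component and $Y(\tilde{\mathcal V}_\Omega)=Rf$ with $f\ne0$, then $X(\mathcal V_\Omega)\subseteq Rf$.*

(d) *If a component $\Omega$ contains a circuit $C$ with $X(\gamma_C)=0$ and $g=Y(\tilde\gamma_C)\ne0$, then $X(\mathcal V_\Omega)\subseteq Rg$.*

*Proof.* (a) Let $0\ne v\in\mathcal V$, and suppose that no nonzero vector of $\tilde{\mathcal V}$ conforms to $v$. By Gordan's theorem, some $u\in\mathcal U$ has $u_iv_i<0$ on the support of $v$. Take an element with this $v$ and with $a=b$, and add a large multiple of $(0,0,u,0)$. The result is decreasing and has a strict pair, which contradicts (R1) and (R2). So a nonzero conforming vector exists. The same holds with the two subspaces interchanged, and (a) follows.

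(b) Let $Y(\tilde\gamma_C)^\top a<0$. The projection of $\mathcal U$ onto $R^C$ is the orthogonal complement of $\tilde\gamma_C$. By (3.5), there is an element $(a,0,u,0)$ in which $u_C$ is a negative multiple of $\tilde\gamma_C$. Adding a large multiple of it to an element with $v=\gamma_C$ gives a decreasing element. Hence $X(\gamma_C)^\top a\le0$ by (R1). This holds for every such $a$, which proves (b).

(c) Apply Lemma 2.5 to $e^\top X$ and $f^\top Y$ for each $e\perp f$.

(d) Let $\mathcal V'$ be the projection of $\mathcal V_\Omega$ onto the coordinates in $\Omega\setminus C$. The kernel of this projection is $R\gamma_C$. Thus $X$ and the functionals

$$\eta_{ij}(v)=v_i/[\gamma_C]_i-v_j/[\gamma_C]_j,\qquad i,j\in C,\tag{3.6}$$

are well defined on $\mathcal V'$.

Let $v'$ be a circuit vector of $\mathcal V'$ with $\eta_{ij}(v')\ne0$. The vectors of $\mathcal V$ supported in $C\cup\operatorname{supp}v'$ form a plane. The two preimages of $v'$ that vanish at $i$ and at $j$, respectively, are circuit vectors with different supports. Both have $X$-value $X(v')$. The corresponding circuit vectors of $\tilde{\mathcal V}$ span a plane containing $\tilde\gamma_C$. If $X(v')\ne0$, then (b) gives $g\in RX(v')$. In either case, $X(v')\in Rg$.

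On each component of $\mathcal V'$ that carries a nonzero vector, some $\eta_{ij}$ is nonzero. Otherwise that component would be a separator of $\mathcal V$ properly contained in $\Omega$. Now apply Lemma 2.5, with both subspaces equal to $\mathcal V'$, to $\eta_{ij}$ and $e^\top X$ for each $e\perp g$. □

## 4. The Least Size of a Stable Reformulation

We begin with the upper bound, which applies the construction (1.2) to a smallest extension of the cone.

**Theorem 4.1.** *Every polyhedral cone has a stable reformulation of size $\operatorname{xc}(\mathcal K)$. Its smoothing Newton matrices are nonsingular whenever $F'(x)^\top G'(x)$ is positive definite.*

*Proof.* Write

$$\mathcal K=\{a\mid Aa+A'w'\ge0,\ Ba+B'w'=0\text{ for some }w'\}$$

with $\operatorname{xc}(\mathcal K)$ inequalities. After deleting redundant variables and equations, $A'$ and $B'$ have no common nonzero null vector, and $(B\ B')$ has full row rank. Take the coupling equations

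$$u=Aa+A'w',\quad Ba+B'w'=0,\quad b=A^\top v+B^\top\mu,\quad A'^\top v+B'^\top\mu=0.\tag{4.1}$$

They imply $a^\top b=u^\top v$, so (2.2) follows from Farkas' lemma.

A null vector of the Newton matrix satisfies $\dot x^\top F'(x)^\top G'(x)\dot x=-\sum_i d_i^2\dot u_i^2$. Hence $\dot x,\dot u,\dot v$ vanish, and the rank conditions show that the remaining entries vanish. Finally, for $M=I$,

$$\|2\dot x+h\|^2+\|2\operatorname{diag}(d)\dot u-y\|^2=\|h\|^2+\|y\|^2,\tag{4.2}$$

which gives (2.4). □

For the lower bound, let $\mathcal K$ have nonempty interior. Let $\mathcal L$ be a regular subspace whose complementary elements project onto $\Gamma(\mathcal K)$. Denote by $Z$ the set of complementary elements with $b=0$. This set need not be convex.

Two elements of $Z$ with the same $a$ differ by a null element. By (R2), the fiber of $Z$ over $a$ is convex. It therefore has a largest support $\sigma(a)$ among the coordinates of $(u,v)$.

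Whenever $\{a\mid\sigma(a)=\sigma\}$ has nonempty interior, we call the polyhedral cone of elements of $Z$ supported in $\sigma$ a *cell*. These sets of points $a$ belong to a finite semialgebraic partition of $\mathcal K$, and the projections of the cells are closed. Hence the projections of the cells cover $\mathcal K$.

**Theorem 4.2.** *In this setting, let $f^\top a\ge0$ define a facet of $\mathcal K$. After exchanging $u_i$ with $v_i$ for some indices, there are a set $D\subseteq J$ and numbers $\alpha_i>0$ such that*

$$v_D=0,\qquad \sum_{i\in D}\alpha_iu_i=f^\top a\qquad\text{on every cell}.\tag{4.3}$$

*Each $u_i$ with $i\in D$ is positive somewhere on a cell. If every fiber of $Z$ is a single point, then $|D|=1$.*

*Proof.* We construct $\alpha$ on a cell adjacent to the facet, and then show that it works on every other cell.

*Step 1. Choice of a cell.* Choose a cell $P$ whose projection meets $f^\perp$ in dimension $n-1$. Let $P_0$ be its face $f^\top a=0$, and let $\xi_0$ be a relative interior point of $P_0$, with first component $a_0$. The spans of $P$ and $P_0$ project onto $R^n$ and $f^\perp$, respectively.

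Exchange coordinates so that $v=0$ on $P$, and partition $J$ into three sets:

- $J_0$, the indices with $u_i(\xi_0)>0$;
- $N$, the indices whose pairs vanish on $P$;
- $J_1$, the remaining indices, whose pairs vanish on $P_0$.

The definition of a cell has the following consequence.

(A) *If $\kappa\in\mathcal L$ has $a=b=0$ and $v_{J_0\cup J_1}=0$, and its pairs in $N$ are complementary, then these pairs vanish.*

Indeed, some point of $P$ has $u_{J_0\cup J_1}>0$ and has the largest support in its fiber. Adding a small multiple of $\kappa$ to it gives a point of the same fiber.

*Step 2. The pairs in $N$.* Let $\mathcal B$ be obtained from $\mathcal L$ by switching off $J_0\cup J_1$. It contains $(a,0,0,0)$ for every $a$, so its representation (3.3) reads $z=Wy$, $2b=Hy$.

Let $N_2$ consist of the indices from which a path leads to a column of $H$ outside $Rf$. Let $N_1$ consist of the other indices from which a path leads to a nonzero column. Let $N_0$ be the rest of $N$. Lemma 3.4 applies to both $N_2$ and $N_1\cup N_2$.

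If $\zeta\in\mathcal B$ has decreasing pairs in $N_2$, we may subtract the null element $\zeta_{N_2}$. This gives

$$z_{N_1}=W_1y_{N_1},\qquad 2b=H_1y_{N_1},\tag{4.4}$$

where $W_1,H_1$ are the corresponding submatrices. The columns of $H_1$ lie in $Rf$. From every index of $N_1$, a path of $W_1$ leads to a nonzero column.

After the same subtraction, Lemma 3.4 for $N_1\cup N_2$ and property (A) give the next property.

(B) *If $\zeta\in\mathcal B$ has decreasing pairs in $N_2$ and complementary pairs in $N_1$, then its pairs in $N_1$ vanish.*

*Step 3. Construction of $\alpha$.* For small $\delta\in R^N$, obtain $\mathcal M_\delta$ from $\mathcal L$ by switching off $J_0$ and fixing $N$ at the slopes $\delta$. Its index set is $J_1$, and it is flat by the representation of $\mathcal B$.

Its space $\mathcal U$ contains no nonzero nonnegative vector. Otherwise, adding a small multiple of the corresponding null element to $\xi_0$ would give a point of $P_0$ with larger support. By Stiemke's theorem, $\tilde{\mathcal V}$ contains a positive vector. Evaluating (3.5) on $P_0$ and on $P$ shows that $Y$ has range $Rf$ on every component. By Lemma 3.6(c), all elements of $\mathcal M_\delta$ have $b\in Rf$.

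We claim that $X\ne0$ for $\mathcal M_0$. Otherwise, the element $\zeta\in\mathcal M_0$ with $p=-f$ and $y=0$ has $(a,b)=(-f,0)$. Its pairs in $J_1\cup N$ are strict or zero. Let $\xi^f$ be a complementary element with $(a,b)=(0,f)$. For small $\epsilon>0$ and large $\tau$, the element $\zeta+\tau\xi_0-\epsilon\xi^f$ is decreasing. It has $a^\top b=\epsilon\|f\|^2>0$, contrary to (R1).

Hence there are a component $D$ of $\mathcal M_0$ and an element $\zeta^*\in\mathcal M_0$ with $b=f$ and with $v_{J_1}$ supported in $D$. Choose $\alpha\in\tilde{\mathcal V}_D$ positive on $D$, and scale it so that $Y(\alpha)=f$. Then (4.3) holds on $P$. If the fibers of $Z$ are points, then $\mathcal U=\{0\}$, so $|D|=1$.

We also record that

$$\text{the pairs of }\zeta^*\text{ in }N_2\text{ vanish}.\tag{4.5}$$

To see this, put $h=z_N(\zeta^*)$, and add to $\zeta^*$ an element of $\mathcal B$ with $y=\Delta(I-W\Delta)^{-1}h$. The sum lies in $\mathcal M_\delta$. Thus $H\Delta(I-W\Delta)^{-1}h\in Rf$ for small $\delta$, and Lemma 2.4 gives $h_{N_2}=0$.

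*Step 4. A second cell.* Let $P'$ be any cell, and take relative interior points $\xi\in P$ and $\xi'\in P'$. Put

$$S=\{i\in J_0\cup J_1\mid v_i(\xi')>0\},\qquad N'=\{i\in N\mid\text{pair }i\text{ of }\xi'\text{ is nonzero}\}.\tag{4.6}$$

Exchange coordinates in $N'$ so that $u_i(\xi')>0$ there. This affects neither the sets $N_0,N_1,N_2$ nor $\mathcal M_0$. The strict pairs of $\xi'-\xi$ are exactly those in $S$.

(C) *If $\zeta\in\mathcal L$ has $v=0$ on $(J_0\cup J_1\cup N')\setminus S$ and $y=0$ on $N\setminus N'$, then $b(\zeta)=0$.*

Indeed, $\xi'-\xi+\epsilon\zeta$ is decreasing for small $\epsilon$ of either sign. By (R1), $b(\zeta)$ is orthogonal to $a(\xi')-a(\xi)$. These differences fill an open set as $\xi$ and $\xi'$ vary, which proves (C).

From now on, scale $\xi$ and $\xi'$ so that $f^\top a(\xi)=f^\top a(\xi')=1$.

*Step 5. The sets $N'$ and $N_1$ are disjoint.* Obtain $\mathcal F$ from $\mathcal L$ by keeping the pairs in $S\cup N_1$ and fixing all others as in (C). Its elements with $v_S=0$ satisfy (4.4). By Lemma 3.2, $p$ and $y_{N_1}$ can be prescribed freely for these elements.

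For small $\delta\in R^{N_1}$, obtain $\mathcal F_\delta$ by also fixing $N_1$ at the slopes $\delta$. By (4.4), its elements with $v_S=0$ have $b=0$ and vanish on $N_1$. Thus $\mathcal F_\delta$ is flat, and $\tilde{\mathcal V}$ and $Y$ do not depend on $\delta$.

Every element of $\mathcal F$ can be moved into $\mathcal F_\delta$ by adding one with $v_S=0$. So $\mathcal V$ does not depend on $\delta$ either, and it contains the positive vector $v_S(\xi')$. By Lemma 3.6(a), $\tilde{\mathcal V}$ also contains a positive vector.

For $v\in\mathcal V$, let $h(v)$ be the $z_{N_1}$-component of a corresponding element of $\mathcal F_0$. It is well defined by (4.4). The maps $X_\delta$ of $\mathcal F_\delta$ satisfy

$$X_\delta(v)-X_0(v)=\tfrac12H_1\Delta(I-W_1\Delta)^{-1}h(v)=:\eta_\delta(v)f.\tag{4.7}$$

Consider a component $\Omega\subseteq S$. If $\Omega\subseteq J_1$, then $Y$ has range $Rf$ on it, as in Step 3. Hence $X_\delta(\mathcal V_\Omega)\subseteq Rf$.

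Suppose instead that $\Omega$ meets $J_0$. Evaluating (3.5) at $\xi_0$ shows that $\lambda=a_0^\top Y$ is nonzero on $\tilde{\mathcal V}_\Omega$. If $\lambda(\tilde\gamma_C)\ne0$, then $Y(\tilde\gamma_C)\notin Rf$, while $X_\delta(\gamma_C)$ and $X_0(\gamma_C)$ are multiples of $Y(\tilde\gamma_C)$. Therefore $\eta_\delta(\gamma_C)=0$. Lemma 2.5 gives $\eta_\delta=0$ on $\mathcal V_\Omega$ for small $\delta$, and Lemma 2.4 then gives $h=0$ there. The corresponding elements vanish on $N_1$, so (C) yields $X_\delta=X_0=0$ on $\mathcal V_\Omega$.

We have shown that every element of $\mathcal F_\delta$ has $b\in Rf$. Apply Lemma 3.5 to $\mathcal F$, and let $\Psi$ be the resulting set.

We claim that $N_1\subseteq\Psi$. Let $k\in N_1$. By Lemma 2.4, some small $\delta$ satisfies $H_1(I-\Delta W_1)^{-1}e_k\ne0$. Take an element of $\mathcal F$ with

$$v_S=0,\qquad p=0,\qquad y_{N_1}=(I-\Delta W_1)^{-1}e_k.$$

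It has $a=b\ne0$, and all its pairs other than $k$ are decreasing. Lemma 3.5(a) therefore forces $k\in\Psi$.

By Lemma 3.5(b), $(\xi'-\xi)_\Psi$ is a null element of $\mathcal F$. It has no strict pair, so $\Psi=N_1$. It thus comes from an element of $\mathcal B$ with decreasing pairs in $N_2$, whose pairs in $N_1$ are those of $\xi'$. By (B), $N'\cap N_1=\emptyset$.

*Step 6. The identity on $P'$.* Obtain $\mathcal M$ from $\mathcal L$ by switching off $J_0\setminus S$ and centering $N\setminus N'$. Its index set is $S\cup J_1\cup N'$. By (C), it is flat and $X=0$ on $\mathcal V_S$. In this step, $\mathcal U,\mathcal V,\tilde{\mathcal V},X,Y$ refer to $\mathcal M$ unless stated otherwise.

Null elements vanish on centered pairs. Therefore

$$\mathcal U(\mathcal M_0)=\{u_{J_1}\mid u\in\mathcal U,\ u_{N'}=0\}.\tag{4.8}$$

Every separator of $\mathcal U$ thus restricts to one of $\mathcal U(\mathcal M_0)$, and $D$ lies in a single component $\Omega$ of $\mathcal M$. We establish three facts about $\Omega$.

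First, $f\in X(\mathcal V_\Omega)$. The element $\zeta^*$ belongs to $\mathcal M$. By (4.5) and Step 5, its $v$-component is supported in $D\cup(N'\cap N_0)$. The part outside $\Omega$ is a vector of $\mathcal V$ supported in $N_0$, and its $X$-value is zero by (4.4). So the part in $\Omega$ has $X$-value $f$.

Second, $\Omega\cap J_0=\emptyset$. Otherwise $\Omega$ contains an index $i\in S\cap J_0$. The vector $v(\xi')\in\mathcal V$ is nonnegative with support $S$, so $i$ lies in a circuit $C\subseteq S$ with $\gamma_C,\tilde\gamma_C\ge0$. We have

$$X(\gamma_C)=0,\qquad Y(\tilde\gamma_C)^\top a_0=\tilde\gamma_C^\top u(\xi_0)>0.$$

By Lemma 3.6(d), $f$ is a multiple of $Y(\tilde\gamma_C)$. This contradicts $f^\top a_0=0$.

Third, $X(\mathcal V_\Omega)=Rf$. By the second fact, $u_\Omega=0$ on $P_0$, so $Y(\tilde{\mathcal V}_\Omega)\subseteq Rf$. If $Y$ vanished on $\tilde{\mathcal V}_\Omega$, then (3.5) would give $u_\Omega(\xi)\in\mathcal U$. By (4.8), this would imply $\alpha^\top u_D(\xi)=0$, whereas this number is one. Hence Lemma 3.6(c) applies.

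Now switch off all pairs of $\mathcal M$ outside $S\cup\Omega$. The resulting subspace is flat and still has $\Omega$ as a component. All its elements have $b\in Rf$, by the third fact and because $X=0$ on $\mathcal V_S$. Let $\Psi$ be the set that Lemma 3.5 provides for it.

Lemma 3.5(b) with $a=0$ shows that $\Psi$ is a separator. If $\Psi$ were disjoint from $\Omega$, an element with $v$ supported in $\Omega$ and $a=b=f$ would contradict Lemma 3.5(a). Hence $\Omega\subseteq\Psi$.

By Lemma 3.5(b), $(\xi'-\xi)_\Psi$ is a null element. Thus $\Psi\cap S=\emptyset$, and in particular $v_D(\xi')=0$. Since $\Omega$ is a component, we also obtain $u_\Omega(\xi'-\xi)\in\mathcal U$. Each pair in $N$ of the corresponding null element is either zero or equal to the pair of $\xi'$. By (A), these pairs vanish. Now (4.8) gives

$$\alpha^\top u_D(\xi')=\alpha^\top u_D(\xi)=1=f^\top a(\xi').\tag{4.9}$$

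By scaling and continuity, (4.3) holds on $P'$. □

We can now prove the main result.

**Theorem 4.3.** *For every polyhedral cone $\mathcal K$, the least size of a stable reformulation is $\operatorname{xc}(\mathcal K)$.*

*Proof.* In view of Theorem 4.1, it suffices to show that a stable reformulation of size $s$ has $s\ge\operatorname{xc}(\mathcal K)$. Let $\mathcal L$ be the regular subspace (3.4).

We first check that the complementary elements of $\mathcal L$ project onto $\Gamma(\mathcal K)$. The solutions of the system in (2.2) form finitely many polyhedra. Every ray of $\Gamma(\mathcal K)$ has an unbounded part in the projection of one of them. It is therefore the projection of a recession direction, which is a complementary element of $\mathcal L$.

Conversely, let $(a,b)$ come from a complementary element. By Moreau's decomposition, some $(a',b')\in\Gamma(\mathcal K)$ satisfies $a'-b'=a-b$. Then (R1) gives $\|a-a'\|^2\le0$, so $(a,b)\in\Gamma(\mathcal K)$.

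Next, apply Lemma 3.2(c) to the sum of the lineality space of $\mathcal K$ and $\mathcal K^\perp$. On $\Gamma(\mathcal K)$, the components of $a$ and $b$ in this subspace are orthogonal, so they are equal only when both vanish. This replaces $\mathcal K$ by its pointed, full-dimensional factor, which has the same extension complexity. We may therefore apply Theorem 4.2.

Mark every coordinate that occurs in the sum (4.3) for some facet. A marked coordinate is positive somewhere on a cell, while its partner vanishes on all cells. Hence at most $s$ coordinates are marked.

In the linear span of all cells, consider the cone defined by nonnegativity of the marked coordinates. It contains every cell, so its projection contains $\mathcal K$. The identities (4.3) hold on the span, so the projection satisfies every facet inequality. Thus the projection equals $\mathcal K$, and $\operatorname{xc}(\mathcal K)\le s$. □

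**Theorem 4.4.** *Suppose that a nonsingular reformulation of size $s$ satisfies one of the following conditions.*

(a) *It is stable, and every point of $\Gamma(\mathcal K)$ has a unique multiplier.*

(b) *It is stable, $\phi$ is semismooth, and every solution of (2.1) is BD-regular for $F(x)=x$, $G(x)=x+q$ and all $q$.*

(c) *For $M=I$, system (2.3) remains nonsingular when its last $s$ rows are replaced by $\tau_i\dot u_i+(1-\tau_i)\dot v_i$, for all $\tau\in[0,1]^s$.*

*Then $s$ is at least the number of facets of $\mathcal K$, and at least the number of facets of $\mathcal K^\circ$.*

*Proof.* Assume (a). Each $p\in R^n$ determines one solution $\zeta(p)=(a,b,u,v)$ of the system in (2.2) with $a-b=p$. The graph of this map is a finite union of polyhedra, so the map is continuous.

In $\mathcal L$, fix every pair that is nonzero in $\zeta(0)$ on the axis where it lies. The complementary elements of the resulting regular subspace correspond to the directions $\zeta$ for which $\zeta(0)+\epsilon\zeta$ is a solution for small $\epsilon>0$. They therefore project bijectively onto $\Gamma(\mathcal K)$.

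Reduce to the full-dimensional case as before. By Theorem 4.2, each facet functional is a positive multiple of one coordinate on all cells, and the partner of this coordinate vanishes there. Different facets thus use different pairs. Exchanging $a$ with $b$ gives the bound for $\mathcal K^\circ$.

Condition (b) implies (a). Indeed, a BD-regular zero of a semismooth map is isolated [16], and the multiplier sets are convex by (R2).

Under (c), the only decreasing element of $\mathcal L$ with $p=0$ is zero. So the multipliers are unique. By compactness, there is a constant $L'$ such that

$$\|\zeta\|^2\le L'\Big(\|p\|^2+\sum_i\max\{0,u_iv_i\}\Big)\qquad\text{on }\mathcal L.\tag{4.10}$$

In (2.3) with $M=I$, we have $p=-h$, $4\dot u_i\dot v_i\le y_i^2$ and $d_i^2\dot u_i^2\le y_i^2-2\dot u_i\dot v_i$. Thus (4.10) gives (2.4), and (a) holds. □

## 5. Examples

*Example 5.1.* A stable reformulation need not become an extended formulation when complementarity is dropped. For $\mathcal K=R_+$, take

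$$u_2-v_2=a,\qquad u_3-v_3=a,\qquad u_1=a+u_2-v_3,\qquad b=v_1.\tag{5.1}$$

Complementarity gives $u_1=2a$, so (2.2) holds. Every decreasing element has $u_1=\theta a$ with $1\le\theta\le3$. Hence the reformulation is nonsingular and satisfies Theorem 4.4(c), and so it is stable. Yet the conditions $u,v\ge0$ alone allow every $a\in R$.

*Example 5.2.* For the cone over a regular $2^k$-gon, system (1.2) has $2^k$ pairs. The construction of Ben-Tal and Nemirovski [17] and Theorem 4.1 reduce this to $O(k)$. Under any condition of Theorem 4.4, no reduction is possible.

The cone $\{(a_0,a)\in R\times R^k\mid\|a\|_\infty\le a_0\}$ has only $2k$ facets, but its dual has $2^k$. A stable reformulation with the BD-regularity of Theorem 4.4(b) therefore needs at least $2^k$ pairs.

*Example 5.3.* Let $\mathcal K_m$ be generated by the incidence vectors of the perfect matchings of the complete graph on $m$ nodes, where $m$ is even. Here $n=m(m-1)/2$. The perfect matching polytope is a section of $\mathcal K_m$ and has extension complexity $2^{\Omega(m)}$ [7]. By Theorem 4.3, every stable reformulation for $\mathcal K_m$ has size $2^{\Omega(m)}$. This holds although separation over $\mathcal K_m$ takes polynomial time [18].

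The last result shows that (2.4) cannot be omitted. Its triangular construction is in the spirit of the NP-hardness proof for $P_0$-matrix problems in [11].

**Proposition 5.4.** *The cone $\mathcal K_m$ has a nonsingular reformulation of size $O(n^2)$.*

*Proof.* We first describe $\Gamma(\mathcal K_m)$ using auxiliary variables $g\ge0$, affine inequalities in $(a,b,g)$, and conditions $g_ig_j=0$. An equation counts as two inequalities.

A binary variable $\beta$ is described by $\beta+\beta'=1$ and $\beta\beta'=0$. Its product $\pi$ with a nonnegative variable $\lambda$ is described by $\pi+\pi'=\lambda$, $\pi\beta'=0$ and $\pi'\beta=0$.

By Carathéodory's theorem, $a\in\mathcal K_m$ if and only if $a=\sum_{j=1}^n\lambda_j\chi^j$, where $\lambda_j\ge0$ and each $\chi^j$ is a binary solution of the degree equations.

By Edmonds' theorem [19], $\mathcal K_m$ is defined by nonnegativity, equality of all node degrees, and one inequality for each odd cut. Hence $b\in\mathcal K_m^\circ$ has a Farkas certificate that uses at most $n$ odd cuts. Each cut, with its parity condition, is described by $O(n)$ binary variables and inequalities.

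Finally, $a^\top b=0$ means that $\lambda_j(b^\top\chi^j)=0$ for every $j$. Write $b$ as a difference of nonnegative vectors. Then the nonnegative number $b^\top\chi^j$ is a signed sum of $2n$ products of the above type. The total size is $O(n^2)$.

We now turn this description into a square system.

1. For each $g_i$, introduce a pair $(g_i,v_i)$ and the equation $v_i=0$.
2. Include in $g$ two vectors $g^+,g^-$, and add the $n$ equations $a+b=g^+-g^-$.
3. For each condition $g_ig_j=0$, introduce a pair with the equation $u-v=g_i-g_j$. Replace the condition by the equivalent inequality $u-g_i\ge0$.
4. For each inequality $\ell\ge0$, introduce a pair with the equation $u=\ell$.

This system satisfies (2.2). In the homogeneous system (2.3), the first group gives $\dot g=0$. The second then gives $(I+M)\dot x=0$, so $\dot x=0$. The third and fourth groups show in turn that all remaining pairs vanish. □

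## 6. Conclusion

Among stable reformulations with affine coupling, the GNCP over a polyhedral cone needs exactly $\operatorname{xc}(\mathcal K)$ NCP-functions. The usual multiplier system, applied to a smallest extension of the cone, is therefore optimal, and nonmonotone couplings save nothing. Requiring unique multipliers or BD-regularity can force exponential size even for a cone with few facets.

These bounds concern the size of the system (2.1). They do not restrict methods that call a projection or separation routine. Nonsingularity alone does not imply them, and we do not know whether (2.4) can be replaced by boundedness of the level sets of the merit function.
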